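# Pooled Cone Pruning: Noisy Lipschitz Optimization with (1+o(1)) Times the Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a Lipschitz function on $[0,1]^d$ from noisy values, to accuracy $\varepsilon$ and with confidence $1-\delta$. Shihab, Akter and Sharma (2026) give the rate $\tilde O(\varepsilon^{-(2+\alpha)})$ under a margin condition. We introduce **Pooled Cone Pruning (PCP)**, a single algorithm whose expected number of samples is $1+o(1)$ times that of the best algorithm designed for the given function. This holds as $(\varepsilon,\delta)\to(0,0)$ at any relative speed. It requires a margin exponent $\alpha>0$ that is attained and a slope near the maximum below the Lipschitz bound, but no differentiability. For functions that are smooth near their maximizers, two variants give the exact shrinkage law of the active set and the exact asymptotic sample complexity at fixed confidence.

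## 1 Introduction

In black-box optimization each evaluation may be a training run or a simulation, so the user needs to know when to stop. A Lipschitz bound makes this possible, because low values at some points rule out whole regions.

Certificate-Guided Pruning (CGP; Shihab et al., 2026) keeps an explicit set of points that have not been ruled out. Its main results bound the volume of this set and state the sample complexity $\tilde O(L^d\varepsilon^{-(2+\alpha)}\log(1/\delta))$ (Theorems 4.6 and 4.8 there). The strongest later results we know are those of Zhao (2026). That paper finds the optimal constant when $\delta\to0$ is taken first, with the infimum over algorithms that may depend on the function. At a given confidence level, its tree search loses a dimension-dependent factor and an additive iterated logarithm.

Attaining the optimal constant uniformly in $\varepsilon$ is harder. About $\varepsilon^{-\alpha}$ regions must be excluded, and a union bound over them costs $\log(1/\varepsilon)$, which can far exceed $\log(1/\delta)$. PCP therefore plans its samples from a pilot estimate that is allowed to be wrong in places. It tests each region by pooling all samples under a cone, and it repairs failures locally.

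**Table 1.** Guarantees for noisy Lipschitz optimization.

| Result | Gap to the lower bound | Regime |
|---|---|---|
| CGP | logarithmic factors, minimax | all $\varepsilon,\delta$ |
| Zhao, tree search | factor depending on $d$ and the slope; additive $\log\log(1/\varepsilon)$ | all $\varepsilon,\delta$ |
| Zhao, optimal constant | $1+o(1)$; algorithm may depend on $f$ | $\delta\to0$ first |
| PCP | $1+o(1)$; one algorithm | $(\varepsilon,\delta)\to(0,0)$ in any way |
| PCP-Tile | arbitrarily close to $1$; one algorithm | smooth $f$, fixed $\delta$, $\varepsilon\to0$ |

We make four contributions. First, we prove finite-sample upper and lower bounds in terms of one covering program, and deduce that PCP is instance optimal with factor $1+o(1)$ (Section 4). Second, when the maximizers are interior, we replace the $\tilde O$ of CGP by an explicit constant. Nonsmoothness raises this constant by a factor of at most 2, in every dimension. Third, we determine the optimal shrinkage of the active set, including its constant (Section 5). Fourth, we determine the asymptotic sample complexity at fixed $\delta$ (Section 6).

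## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$ carry the Euclidean norm or the sup norm, written $|\cdot|$. Let $D$ be the diameter of $\mathcal X$ and $v_d$ the volume of the unit ball. For $f:\mathcal X\to\mathbb R$, write
$$f^*=\max f,\qquad \Delta=f^*-f,\qquad \mathcal X_t=\{\Delta\le t\},\qquad V(t)=\mathrm{Vol}(\mathcal X_t).$$
The range of $f$ is not assumed known. The first two assumptions hold throughout.

**Assumption 2.1 (Lipschitz continuity).** The function $f$ is $L$-Lipschitz, with $L$ known.

**Assumption 2.2 (Noise).** A query at $x$ returns $f(x)$ plus fresh, independent, centered $\sigma$-sub-Gaussian noise, with $\sigma$ known.

**Assumption 2.3 (Margin).** For some $C>0$ and $\alpha\in[0,d]$, we have $V(t)\le Ct^{d-\alpha}$ for all $t>0$.

We call the margin *regular* if $\alpha>0$ and $V(t)\asymp t^{d-\alpha}$ as $t\to0$.

Let $\lambda_tL$ be the Lipschitz constant of $f$ on $\mathcal X_t$, and put $\lambda(f)=\lim_{t\downarrow0}\lambda_t\in[0,1]$. If the maximizers are interior and $f$ is $C^1$ near them, then $\lambda(f)=0$. If $f$ is $C^2$ there, then $\lambda_t=O(\sqrt t)$. To see both facts, use the gradient for pairs at distance below $\sqrt t$, and $|f(x)-f(y)|\le t$ for the other pairs.

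An algorithm stops after $\tau$ queries and outputs $\hat x$. It is *PAC* if $\mathbb P_g(\tau<\infty,\ g^*-g(\hat x)>\varepsilon)\le\delta$ for every $L$-Lipschitz $g$. Let $T^*=T^*(f,\varepsilon,\delta)$ be the infimum of $\mathbb E_f\tau$ over all PAC algorithms under $N(0,\sigma^2)$ noise, including algorithms designed for $f$. Lower bounds and asymptotic equalities always refer to this Gaussian noise.

Dividing $f,\sigma,\varepsilon$ by $L$, we take $L=1$, and restore $L$ only in explicit constants. We assume $\varepsilon\le1$ and $\ell:=\log(1/\delta)\ge1$. The letter $K$ denotes constants depending only on $d$ and $\sigma$; subscripts indicate further dependence. Put
$$c_d=\int_{\mathbb R^d}(1-|x|)_+^2\,dx=\frac{2v_d}{(d+1)(d+2)},\qquad \kappa_d=\frac2{c_d},$$
$$I_s=\int_{\mathcal X}\frac{dx}{(\Delta+s)^{d+2}},\qquad J_s=\int_{\mathcal X}\frac{\omega\,dx}{(\Delta+s)^{d+2}},\qquad \omega=\log\bigl(e+\log(1+\Delta/s)\bigr).$$

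Our complexity measure is a covering program over finite measures $\mu$ on $\mathcal X$:
$$W(g;S)=\inf\Bigl\{\mu(\mathcal X):\ \int\bigl(g(x)-|x-z|\bigr)_+^2\,\mu(dx)\ge1\ \text{ for all }z\in S\Bigr\}.$$
We call the integral the *coverage* of $z$, and write $W(g)=W(g;\mathcal X)$.

## 3 Algorithm: Pooled Cone Pruning

The dyadic cubes of level $k$ partition $\mathcal X$ and have diameter $r_k=D2^{-k}$. A cube $Q$ has center $x_Q$ and diameter $r_Q$. To *estimate $f(x)$ within $r$ at risk $p$* is to average $\lceil2\sigma^2r^{-2}\log(2/p)\rceil$ fresh samples. The estimate is *accurate* if its error is at most $r$, which fails with probability at most $p$.

We use Median Elimination (Even-Dar et al., 2006). Given $n$ arms, an accuracy $r$ and a risk $p\le1/2$, it takes $O(n(1+\sigma^2/r^2)\log(1/p))$ samples and returns an $r$-optimal arm with probability at least $1-p$. It is stated for bounded rewards, and its proof uses only the sub-Gaussian tail bound.

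A run has a scale $s\in(0,1]$ and a slack $\theta\in(0,1/2]$. For optimization, $s=\varepsilon$. Set
$$\eta=\theta/32,\qquad \zeta=\eta^{4d+6},\qquad \gamma=\zeta\delta,\qquad m=\min\{k:r_k\le\eta s/2\},$$
$$\pi_k=(1+|m-k|)^{-2},\qquad \beta=2\sigma^2\Bigl(\sqrt{\log(1/\gamma)}+\sqrt{\log(1/\zeta)}\Bigr)^2.$$

**Algorithm 1 (one run).**

1. **Anchor.** Let $\mathcal C_0=\{\mathcal X\}$. For $k=0,\dots,m$:
   - Run Median Elimination on the centers of $\mathcal C_k$, with accuracy $r_k$ and risk $\zeta\pi_k$, obtaining $a_k$.
   - Estimate $f$ at each center within $r_k$ at risk $\zeta\pi_k$.
   - If $k<m$, let $\mathcal C_{k+1}$ consist of the children of the cubes with $\hat f(x_Q)\ge\hat f(a_k)-3r_k$.

   Put $\hat x=a_m$ and estimate $f(\hat x)$ afresh within $\eta s$ at risk $\gamma$. Set $b=\hat f(\hat x)-\eta s+\varepsilon$, and write $\phi=b-f$.

2. **Pilot.** Start again from $\mathcal X$. At a cube $Q$ of level $k$, form an estimate $\hat\phi_Q$ of $\phi(x_Q)$ within $r_k$ at risk $\zeta\pi_k$. If $\hat\phi_Q\ge\max\{r_Q/\eta,(1-6\eta)s\}$, declare $Q$ a *resolved leaf*. Otherwise visit its children if $k<m$, and declare it an *unresolved leaf* if $k=m$.

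3. **Pooled test.** For a resolved leaf $Q$ and any leaf $P$, put
$$u_P=\min\{\hat\phi_P-r_P,\ 5r_P/\eta\},\qquad d_{QP}=|x_Q-x_P|+r_Q,\qquad w_{QP}=(u_P-d_{QP})_+.$$
Minimize $\sum_P\mu_P$ over $\mu_P\ge0$, subject to $\sum_P\mu_Pw_{QP}^2\ge1$ for every resolved $Q$. This is feasible because $w_{QQ}\ge r_Q$. Take $n_P=\lceil\beta\mu_P\rceil$ fresh samples $y_{P,i}$ at each $x_P$. Prune a resolved leaf $Q$ if
$$Z_Q:=\sum_P\sum_{i\le n_P}w_{QP}\,(b-y_{P,i}-d_{QP})\ \ge\ \sigma\sqrt{2U_Q\log(1/\gamma)},\qquad U_Q:=\sum_Pn_Pw_{QP}^2.$$

4. **Repair.** Process the unpruned leaves breadth first. At a cube of level $k$, estimate $\phi$ at its center within $r_k$ at risk $\gamma\pi_k$. Prune the cube if the estimate exceeds $2r_k$, and otherwise replace it by its children. When no cube remains, output $\hat x$.

A run with a poor anchor may never finish. PCP therefore interleaves independent runs $j=1,2,\dots$. Run $j$ uses $\delta^j$ in place of $\delta$ and takes its $n$th sample at clock time $n/p_j$, where $p_j=(1-\theta)\theta^{j-1}$. PCP returns the first output. The *default slack* is
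$$\theta=\min\Bigl\{\frac12,\ \ell^{-1/(d+4)}+\frac1{\log(e/s)}\Bigr\}.$$
The algorithm does not use $C$, $\alpha$ or $\lambda(f)$.

## 4 Theoretical Analysis

We establish validity, then an upper bound, then a lower bound in terms of the same program. Full proofs are in Appendix A. Write $h=\Delta+\varepsilon$ and
$$\mathcal R_s=\theta\ell I_s+\theta^{-2}s^{-2}\ell+\theta^{-d-3}J_s.$$

**Lemma 4.1 (Validity).** Given Stage 1, a fixed point $z$ with $f(z)\ge b$ is pruned by a run with probability at most $4\gamma$. PCP is PAC.

**Theorem 4.2 (Sample complexity).** For every 1-Lipschitz $f$ and all $\varepsilon,\delta,\theta$, PCP satisfies
$$\mathbb E_f\tau\le2\sigma^2\ell\,W\bigl((1-\theta)h\bigr)+K\mathcal R_\varepsilon.$$

*Proof sketch.* Where the pilot is accurate, its weights dominate the cones of $(1-\theta)h$. The cap in $u_P$ confines the effect of an inaccurate estimate to a neighborhood of its cube. Each point is therefore affected with small probability, and the repair costs add up by linearity of expectation.

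**Theorem 4.3 (Lower bound).** For every 1-Lipschitz $f$ and all $\varepsilon,\delta$,
$$T^*\ge2\sigma^2(\ell-\log2)\,W(h)-K\ell\varepsilon^{-2}.$$

The next theorem is our main result.

**Theorem 4.4 (Instance optimality).** If $\lambda(f)<1$, then $\mathbb E_f\tau\le T^*+K_f\mathcal R_\varepsilon$ for all $\varepsilon,\delta,\theta$. If the margin is also regular, the default slack gives
$$\frac{\mathbb E_f\tau}{T^*}\le1+K_f\Bigl(\frac1{(\log(1/\delta))^{1/(d+4)}}+\frac1{\log(e/\varepsilon)}\Bigr)$$
for all $\delta\le1/e$ and all $\varepsilon$ below a threshold independent of $\delta$. Moreover, $\mathbb E_f\tau\sim T^*\sim2\sigma^2W(h)\log(1/\delta)$ as $(\varepsilon,\delta)\to(0,0)$.

**Corollary 4.5 (Explicit constants).** Use the default slack and let $(\varepsilon,\delta)\to(0,0)$.

1. Suppose Assumption 2.3 holds with $\alpha>0$ and all maximizers are interior. Let $C_0=\limsup_{t\to0}V(t)/t^{d-\alpha}\le C$. Then
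$$\mathbb E_f\tau\le\bigl(1+\lambda(f)+o(1)\bigr)\,\kappa_d\,\frac{\Gamma(d-\alpha+1)\Gamma(\alpha+2)}{\Gamma(d+2)}\;\frac{C_0\,\sigma^2L^d\log(1/\delta)}{\varepsilon^{2+\alpha}}+o\Bigl(\frac{\ell}{\varepsilon^{2+\alpha}}\Bigr).$$
The value $\lambda(f)=1$ is allowed.
2. If also $\lambda(f)=0$ and $V(t)\sim C_0t^{d-\alpha}$ with $C_0>0$, then $\mathbb E_f\tau$ and $T^*$ are both asymptotic to this bound.
3. The minimax expected sample complexity over all $L$-Lipschitz functions is $(1+o(1))\,\kappa_d\,\sigma^2L^d\varepsilon^{-(d+2)}\log(1/\delta)$, and PCP attains it.

For example, let $f$ be $C^2$ on the Euclidean square, with a unique interior maximum and a nonsingular Hessian $\mathsf H$ there. Then PCP takes $(8+o(1))\,\sigma^2L^2(\det\mathsf H)^{-1/2}\varepsilon^{-3}\log(1/\delta)$ samples in expectation, and no PAC algorithm improves the 8.

## 5 PCP-Set: The Exact Shrinkage Law

We turn from finding a good point to shrinking the active set. A procedure that outputs a jointly measurable random set $A$ is *valid* if $\mathbb P_g(\tau<\infty,\ z\notin A)\le\delta$ for every $L$-Lipschitz $g$ and every maximizer $z$ of $g$. This protects each maximizer separately. When there are several, it is weaker than the simultaneous guarantee of CGP.

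PCP-Set is a single run of Algorithm 1 with $\varepsilon=0$ and a chosen scale $s$. In Stage 4, cubes of level $m$ are retained without being sampled. The output $A$ is their union.

**Theorem 5.1 (Shrinkage).** PCP-Set is valid. Suppose that the maximizers of $f$ are interior, $\lambda(f)=0$, and $V(t)\sim Ct^{d-\alpha}$ with $0<\alpha<d$. Put
$$T_s=\kappa_d\,\frac{d-\alpha}{2+\alpha}\,C\sigma^2L^d\,s^{-(2+\alpha)}\log(1/\delta).$$
For every $\xi>0$, as $(s,\delta)\to(0,0)$:

1. PCP-Set with the default slack satisfies $\mathbb P_f\bigl(\tau\le(1+\xi)T_s,\ \mathrm{Vol}(A)\le(1+\xi)V(s)\bigr)\to1$.
2. Every valid procedure satisfies $\mathbb P_f\bigl(\tau\le(1-\xi)T_s,\ \mathrm{Vol}(A)\le V(s)\bigr)\to0$.

Solving $T=T_s$ shows that, as $\delta\to0$ and $T/\ell\to\infty$, the smallest volume reachable with $T$ samples is
$$(1+o(1))\,C\left(\frac{\kappa_d(d-\alpha)\,C\sigma^2L^d\log(1/\delta)}{(2+\alpha)\,T}\right)^{(d-\alpha)/(2+\alpha)}.$$

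## 6 PCP-Tile: Fixed Confidence

The exact constants above need $\delta\to0$, however slowly. For smooth functions we can also keep $\delta$ fixed. The noise is Gaussian in this section.

A *unit test at level $\delta$* consists of a side $R\ge1$, a precision $p>0$, and a randomized sequential rule. The rule queries a function $g$ on $[0,R]^d$ under $N(0,1/p)$ noise and stops at a time $\nu$. It must satisfy $\mathbb P_g(\nu<\infty)\le\delta$ whenever $g$ is 1-Lipschitz and $\max g\ge1$. Its *cost* is $p\,\mathbb E_0\nu/R^d$, computed under $g\equiv0$. Let $\psi_d(\delta)$ be the infimum of the costs.

PCP-Tile has a small parameter $\xi>0$. It fixes a unit test at level $\delta-3\xi$ with cost at most $\psi_d(\delta-3\xi)+\xi$, and a large integer $N$ chosen in Appendix A.8. Put $n=\log(1/\varepsilon)$.

**Algorithm 2 (PCP-Tile).**

1. Run the elimination of Stage 1, with all risks equal to $\varepsilon^{d+1}$, up to the first level $k$ with $r_k\le\varepsilon e^{\sqrt n}$.
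2. Estimate $f$ at the centers of $\mathcal C_k$ within $\varepsilon/n$ at risk $\varepsilon^{d+1}$. Let $\hat x$ have the largest estimate. Put $b=\hat f(\hat x)+\varepsilon-\varepsilon/n$ and $a_Q=\hat f(\hat x)-\hat f(x_Q)+\varepsilon$.
3. Cut each $Q\in\mathcal C_k$ into $\lceil\mathrm{side}(Q)/(Ra_Q)\rceil^d$ equal cubic tiles. Rescale each tile to $[0,R]^d$ and apply the unit test to $g=1+(f-b)/a_Q$. If it has not stopped after $N$ queries, switch to the net test of Appendix A.8.
4. Output $\hat x$ once every tile has stopped.

This procedure is interleaved with an independent copy of PCP, which has risk $\xi$, slack $1/2$ and a share $\xi$ of the clock.

**Theorem 6.1 (Fixed confidence).** Fix $\delta\le1/e$. PCP-Tile is PAC for all $\varepsilon$ below a threshold depending only on $\xi$ and $d$. Suppose that $f$ has a regular margin and $\lambda_t=O(t^c)$ for some $c>0$. Then, as $\varepsilon\to0$,
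$$T^*\sim\psi_d(\delta)\,\sigma^2L^d\int_{\mathcal X}\frac{dx}{(\Delta(x)+\varepsilon)^{d+2}}.$$
For PCP-Tile, $\limsup_{\varepsilon\to0}\mathbb E_f\tau/T^*$ is bounded by a number that is independent of $f$ and tends to 1 as $\xi\to0$. Finally,
$$\kappa_d\ell\le\psi_d(\delta)\le\kappa_d\ell+K\ell^{(d+3)/(d+4)}.$$

## 7 Related Work

Rates in terms of a near-optimality dimension go back to Kleinberg et al. (2008) and Bubeck et al. (2011). Bachoc et al. (2021) described noiseless certification by an integral of the gap. De Montbrun and Gerchinovitz (2024) bounded the noisy problem by $\sigma^2L^dI_\varepsilon$ up to logarithms. Minsker (2013) gave rates for locating the set of maximizers by selective sampling.

The closest work is Zhao (2026). It contains the constant $\kappa_d$ for the sup norm in the iterated limit, finite-confidence lower bounds of order $\sigma^2L^dI_\varepsilon\ell$, the weight $h^{-d-2}$ as both a design and a prior, and the localization of the slope condition. Lemma A.2(a) and the lower halves of Corollary 4.5 follow that approach, and we do not claim them as new. Our additions are attainment by one algorithm in the joint limit (including nonsmooth functions), the factor $1+\lambda(f)$, and Theorems 5.1 and 6.1.

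Several tools are borrowed. Cone alternatives and an allocation program for finitely many Lipschitz arms are due to Magureanu et al. (2014). Exact fixed-confidence constants for finitely many arms are due to Garivier and Kaufmann (2016). Cone weights are the optimal-recovery kernels of Korostelev (1993) and Donoho (1994). Protecting only the best arm, rather than all arms at once, appears in Even-Dar et al. (2006) and Karnin et al. (2013). Exploring cheaply and then verifying follows Karnin (2016), and the interleaving is the parallel simulation of Chen and Li (2015).

## 8 Conclusion

Pooling samples under cones makes Lipschitz pruning optimal to first order, uniformly in the relation between accuracy and confidence.

**Limitations.** We do not prove exact optimality when $\alpha=0$ or $\lambda(f)=1$, although Theorems 4.2 and 4.3 cover those cases. We have no closed form for $\psi_d$. The constants in the remainders grow at least exponentially with $d$, and we make no claim about practical budgets. Unlike CGP, our algorithms need the target scale in advance.

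## A Proofs

Sections A.1–A.3 treat the cases $\varepsilon=s$ and $\varepsilon=0$ together. Put
$$h=\Delta+\varepsilon,\qquad H=\Delta+s,\qquad S=\{h\ge(1-\theta)s\},\qquad W_\theta=W((1-\theta)h;S).$$
When $\varepsilon=s$, we have $S=\mathcal X$.

### A.1 The covering program

The function $h$ is 1-Lipschitz and at most $D+1$. Hence, for $0<r\le h(z)$,
$$(1-\theta)h(x)-|x-z|\ge r/8\ \text{ on }B(z,r/4)\cap\mathcal X,\qquad \mathrm{Vol}\bigl(B(z,r/4)\cap\mathcal X\bigr)\ge r^d/K.\tag{1}$$

**Lemma A.1.**

(a) $W_\theta\le KI_s$ and $s^{-2}\le KI_s$.

(b) Suppose $\mathcal X_t$ lies in the interior of $\mathcal X$. With $s'=(1-\theta)s/(1+\lambda_t)$,
$$W_\theta\le\frac{1+\lambda_t}{c_d(1-\theta)^{d+2}}\int_{\{h\ge s'\}}h^{-d-2}+K(\theta t)^{-d-2}.$$

*Proof.* (a) For $z\in S$ we have $H\le4h(z)$ on $B(z,h(z)/4)$. By (1), the density $KH^{-d-2}$ is feasible. Also $I_s\ge V(s)(2s)^{-d-2}$ and $V(s)\ge s^d/K$.

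(b) By (1), the constant density $K(\theta t)^{-d-2}$ covers every $z$ with $h(z)>\theta t$.

Let $z\in S$ have $h(z)\le\theta t$, and put $g=(1-\theta)h$. On $B(z,g(z)/\theta)\cap\mathcal X$ we have $\Delta\le h(z)/\theta\le t$. So this ball misses the boundary of $\mathcal X$ and lies in $\mathcal X_t$.

Fix a unit vector $e$ and let $g_e(r)=g(z+re)$. Since $g_e(r)\le g(z)+(1-\theta)r$, there is a first $\bar r\le g(z)/\theta$ with $g_e(\bar r)=\bar r$. On $[0,\bar r]$, the Lipschitz function $u=r/g_e$ takes values in $[0,1]$ and runs from 0 to 1. Almost everywhere,
$$u'=\frac{1-ug_e'}{g_e}\le\frac{1+\lambda_t}{g_e}.$$
Therefore
$$\int_0^{\bar r}\frac{(g_e-r)^2}{g_e^{d+2}}\,r^{d-1}dr=\int_0^{\bar r}(1-u)^2u^{d-1}\frac{dr}{g_e}\ge\frac1{1+\lambda_t}\int_0^1(1-u)^2u^{d-1}du.$$
Each point $x$ of this segment has $h(z)\le h(x)+\lambda_tr\le(1+\lambda_t)h(x)$, so $h(x)\ge s'$. Integrating over directions shows that the density $(1+\lambda_t)c_d^{-1}g^{-d-2}$ on $\{h\ge s'\}$ gives $z$ coverage at least 1. ∎

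**Lemma A.2.** Suppose $\lambda_t<1$. Put $t_0=(1-\lambda_t)t$ and $M=\max\{(1-\lambda_t)^{-1},(D+1)/t_0\}$.

(a) For every $x$,
$$\int_{\{0<h<t_0\}}\bigl(h(x)-|x-z|\bigr)_+^2\,h(z)^{-d-2}\,dz\le c_d(1-\lambda_t)^{-d-2}.$$

(b) If $\varepsilon=s$, then $W(h)\ge I_\varepsilon/(c_dM^{d+2})$ and $W_\theta\le(1+K\theta M^{d+2})W(h)$.

*Proof.* (a) Let $h(z)<t_0$ and $|x-z|<h(x)$. Suppose $\Delta(x)>t$, and choose $y$ on the segment $[z,x]$ with $\Delta(y)=t$. Then $h(y)\ge h(x)-|x-y|>|y-z|$. Thus $h(z)\ge h(y)-\lambda_t|y-z|\ge t_0$, a contradiction.

Hence $x\in\mathcal X_t$, and $h(z)\ge(1-\lambda_t)h(x)$. Now use $\int_{\mathbb R^d}(h(x)-|x-z|)_+^2dz=c_dh(x)^{d+2}$.

(b) By the argument above and $h\le D+1$,
$$|x-z|<h(x)\quad\Longrightarrow\quad h(x)/M\le h(z)<2h(x).$$
Integrating the constraints of $W(h)$ against $h(z)^{-d-2}dz$ gives the first claim.

For the second, let $\mu$ be feasible for $h$. Replacing $h$ by $(1-\theta)h$ lowers the coverage of $z$ by at most $2\theta h(x)^2$ per unit of mass at $x$, and only if $|x-z|<h(x)$. In that case $B(z,h(z)/4)\subset B(x,2h(x))$. By (1), the density $K\theta M^{d+2}h(x)^{-d}$ on $B(x,2h(x))\cap\mathcal X$ restores the loss. Integrating these additions against $\mu(dx)$ gives a feasible measure of the stated mass. ∎

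### A.2 Proof of Lemma 4.1

Let $\phi(z)\le0$, and condition on Stages 1 and 2. If $z$ lies in a resolved leaf $Q$, then $\phi(x_P)\le|x_P-z|\le d_{QP}$ for every $P$. Thus $Z_Q$ has nonpositive mean, and its centered version is $\sigma\sqrt{U_Q}$-sub-Gaussian. So Stage 3 prunes $z$ with probability at most $\gamma$.

In Stage 4, an accurate estimate at a cube of level $k$ containing $z$ is at most $2r_k$. So Stage 4 prunes $z$ with probability at most $\gamma\sum_k\pi_k\le3\gamma$.

Except with probability $\gamma$, we have $b\le f(\hat x)+\varepsilon$. In that case a wrong output implies that $f^*>b$ and that a fixed maximizer was pruned. A run therefore errs with probability at most $5\gamma$. Summing over the runs gives $\sum_j5\zeta\delta^j\le\delta$. ∎

### A.3 The cost of one run

**Proposition A.3.** There is an event $G$, determined by Stage 1, with $\mathbb P(G^c)\le\theta^2$, such that the length $\tau$ of the run satisfies
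$$\mathbb E\bigl[(\tau-2\sigma^2\ell W_\theta)_+\mathbf 1_G\bigr]\le K\mathcal R_s.$$
For PCP-Set, also $\mathbb E\bigl[\mathrm{Vol}(A\cap\{\Delta\ge s\})\mathbf 1_G\bigr]\le K\theta s^{d+2}I_s$.

*Proof.* Note that $\eta\le1/64$ and $\eta s/4<r_m\le\eta s/2$. We regard the samples for the estimate at each pair (stage, cube) as drawn independently in advance.

*Step 1: The anchor.* Fix a maximizer $x^*$. Let $G$ be the event that the final estimate of $f(\hat x)$ is accurate and that, at each level $k\le m$:

- Median Elimination succeeds;
- the estimate at $a_k$ is accurate;
- the estimate at the cube containing $x^*$, if that cube is in $\mathcal C_k$, is accurate.

Then $\mathbb P(G^c)\le\gamma+3\zeta\sum_{k\le m}\pi_k\le6\zeta\le\theta^2$.

On $G$, the cube containing $x^*$ has estimate at least $f^*-2r_k\ge\hat f(a_k)-3r_k$, so it always survives. Hence $\Delta(a_k)\le2r_k$ and $\hat f(a_k)\ge f^*-3r_k$. It follows that
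$$\text{a surviving cube of level }k\text{ with an accurate estimate lies in }\mathcal X_{8r_k},\tag{2}$$
and that
$$h-4\eta s\le\phi\le h.\tag{3}$$
The deterministic statements below are made on $G$.

*Step 2: Depth of the trees.* Tree 1 consists of the cubes of Stage 1. Tree 2 consists of the cubes created in Stages 2 and 4. Let $\rho_i(z)$ be the infimum of the diameters of the cubes of tree $i$ containing $z$. Put
$$q(z)=\eta H(z)/8<D,\qquad Y_i(z)=\max\{1,\ q(z)/\rho_i(z)\}.$$
We claim that a cube containing $z$, of diameter $r<q(z)$, receives children only after an inaccurate estimate at its center.

If $r\ge r_m$, then $H(z)>2s$, so $\Delta(z)>H(z)/2>\max\{s,8r\}$. By (2), this proves the claim for tree 1.

For tree 2 we have $h(z)\ge\max\{s,H(z)/2\}$. This is trivial when $\varepsilon=s$. When $\varepsilon=0$, it follows from $r\ge r_m$ as above. By (3), an accurate estimate of $\phi$ is then at least
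$$h(z)-4\eta s-2r\ge(1-5\eta)h(z)\ge\max\{r/\eta,\ (1-6\eta)s\}.$$
The cube is thus resolved in Stage 2, or pruned in Stage 4. This proves the claim.

If $Y_i(z)>2^j$, then the first $j$ cubes around $z$ of diameter below $q(z)$ all received children. Each is estimated at most twice in tree $i$. Hence $\mathbb P(G,\ Y_i(z)>2^j)\le(2\zeta)^j$, and
$$\mathbb E\bigl[Y_i(z)^{2d+6}\mathbf 1_G\bigr]\le K.\tag{4}$$

*Step 3: Cost of the trees.* Let $p=\zeta$ in Stages 1 and 2, and $p=\gamma$ in Stage 4. A cube of level $k$ costs at most
$$Kr_k^{-2}\bigl(\log(1/p)+\log(1+|m-k|)\bigr)$$
samples, including its share of Median Elimination. At any point of the cube,
$$|m-k|\le|\log_2(r_k/q)|+2+\log_2(H/s).$$
Consequently $\log(1+|m-k|)\le K\omega\,(r_k/q+q/r_k)$.

Spread the cost of each cube uniformly over its volume $(r_k/D)^d$, and sum the geometric series over $r_k\ge\rho_i(z)$. The cost of a stage then has density at most
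$$K\bigl(\log(1/p)+\omega(z)\bigr)\,q(z)^{-d-2}\,Y_i(z)^{d+3}.\tag{5}$$
By (4), the cubes of Stages 1 and 2 cost at most $K\theta^{-d-3}J_s$ in expectation on $G$. The final estimate of $f(\hat x)$ costs $K(\eta s)^{-2}\log(1/\gamma)$, which is at most $K\mathcal R_s$ by Lemma A.1(a).

*Step 4: Clean points.* Call $z$ *clean* if every cube $P$ visited in Stage 2 with $|x_P-z|\le r_P/\eta^2$ has an accurate estimate there. Each level has at most $K\eta^{-2d}$ cubes within this distance. Therefore
$$\mathbb P(z\text{ is not clean})\le K\eta^{-2d}\zeta=K\eta^{2d+6}.\tag{6}$$

Let $z$ be clean and let $|x-z|\le h(x)$. We show by induction that every cube $P\ni x$ visited in Stage 2 satisfies $h(x)\le5r_P/\eta$. This inequality gives $|x_P-z|\le6r_P/\eta$, so it also implies that $P$ is accurately estimated.

The inequality holds at the root. Suppose the parent of $P$ was accurately estimated and split. Its estimate was below $\max\{2r_P/\eta,s\}\le4r_P/\eta$. By (3),
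$$h(x)\le4r_P/\eta+4r_P+4\eta s\le4r_P/\eta+20r_P\le5r_P/\eta,$$
which completes the induction.

The leaf $P$ containing $x$ therefore has three properties.

- (i) $u_P\ge h(x)-4\eta s-3r_P$. This follows from accuracy, (3), and $5r_P/\eta\ge h(x)$.
- (ii) If $P$ is resolved, then $r_P\le2\eta h(x)$ and $h(x)\ge(1-8\eta)s$. Indeed, $h(x)\ge\hat\phi_P-2r_P\ge(1-2\eta)\hat\phi_P$.
- (iii) If $h(x)\ge s$, then $P$ is resolved. Indeed, at level $m$ its estimate would be at least $(1-5\eta)s\ge r_m/\eta$.

These properties apply in particular to $x=z$.

*Step 5: Value of the program.* Let $z$ be a clean point of a resolved leaf $Q$. By (ii), $z\in S$. Let $x$ satisfy $|x-z|<(1-\theta)h(x)$, and let $P$ be its leaf.

Since $h(z)<2h(x)$, property (ii) gives $s\le4h(x)$ and $r_Q\le4\eta h(x)$. Also $r_P\le2\eta h(x)$: this is (ii) if $P$ is resolved, and follows from $r_P\le\eta s/2$ otherwise. By (i),
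$$w_{QP}\ge h(x)-|x-z|-4\eta s-4r_P-2r_Q\ge(1-\theta)h(x)-|x-z|.$$

So if $\mu$ is feasible for $W_\theta$, the masses $\mu_P=\mu(P)$ satisfy the constraint of every resolved leaf that contains a clean point. For each other resolved leaf $Q$, add the mass $r_Q^{-2}$ at $Q$. The optimal value in Stage 3 is then at most $W_\theta+X$, where
$$X=D^d\int\rho_2(z)^{-d-2}\,\mathbf 1\{z\text{ not clean}\}\,dz.$$
By (4), (6) and Cauchy–Schwarz, $\mathbb E[X\mathbf 1_G]\le K\eta^{d+3}\int q^{-d-2}\le K\eta I_s$.

Stage 3 takes at most $\beta(W_\theta+X)$ samples plus one per leaf. The number of leaves is at most the cost of Stage 2. Moreover,
$$\beta\le2\sigma^2\bigl(\sqrt\ell+2\sqrt{\log(1/\zeta)}\bigr)^2\le2\sigma^2(1+\theta)\ell+K\theta^{-2}.$$
Since $W_\theta\le KI_s$, the excess of Stage 3 over $2\sigma^2\ell W_\theta$ has expectation at most $K\mathcal R_s$ on $G$.

*Step 6: Repair.* Again let $z$ be a clean point of a resolved leaf $Q$. If $w_{QP}>0$, then $|x_P-z|\le d_{QP}<5r_P/\eta$. So $P$ is accurately estimated, and $u_P\le\phi(x_P)$.

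Given Stages 1 and 2, it follows that $\mathbb EZ_Q\ge U_Q\ge\beta$. Hence $Q$ escapes pruning in Stage 3 with probability at most
$$\exp\Bigl(-\frac{\bigl(\sqrt{U_Q}-\sigma\sqrt{2\log(1/\gamma)}\bigr)^2}{2\sigma^2}\Bigr)\le\zeta.$$

Let $F_z$ be the event that $z$ is not clean, or that its leaf is resolved but not pruned in Stage 3. Then $\mathbb P(F_z\cap G)\le K\eta^{2d+6}$. By (4) and Cauchy–Schwarz,
$$\mathbb E\bigl[Y_2(z)^{d+3}\mathbf 1_{F_z\cap G}\bigr]\le K\eta^{d+3}.\tag{7}$$

Stage 4 samples a cube containing $z$ only on $F_z$. Indeed, by (iii) a clean point can have an unresolved leaf only in PCP-Set, and there such leaves are not sampled. By (5) and (7), Stage 4 costs at most $K\eta\bigl(\log(1/\gamma)I_s+J_s\bigr)\le K\mathcal R_s$ in expectation on $G$. This proves the first claim.

*Step 7: Volume.* In PCP-Set, let $z\in A$ have $\Delta(z)\ge s$. Then $F_z$ holds by (iii), and $Y_2(z)\ge q(z)/r_m\ge H(z)/(4s)$. By (7),
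$$\mathbb P(G,\ z\in A)\le K\eta^{d+3}\bigl(s/H(z)\bigr)^{d+2}.$$
Integrating over $z$ proves the second claim. ∎

### A.4 Proof of Theorem 4.2

Let $B=2\sigma^2\ell W_\theta+K\mathcal R_\varepsilon$. By Proposition A.3, run $j$ satisfies $\mathbb E[\tau_j\mathbf 1_{G_j}]\le jB$. Since $\sum_jp_j=1$, at most $t$ samples are taken by clock time $t$. Hence $\tau\le\tau_j/p_j$ for every $j$.

Apply this to the first $j$ for which $G_j$ holds. By independence,
$$\mathbb E\tau\le\sum_{j\ge1}\frac{\theta^{2(j-1)}\,jB}{(1-\theta)\theta^{j-1}}=\frac B{(1-\theta)^3}\le(1+14\theta)B.$$
The extra term is at most $K\mathcal R_\varepsilon$, because $W_\theta\le KI_\varepsilon$. ∎

### A.5 Proof of Theorem 4.3

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). It follows from the chain rule and data processing, for any set of arms. If $\mathbb E_f\tau<\infty$ and the event $E$ is determined at time $\tau$, then
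$$\frac1{2\sigma^2}\mathbb E_f\sum_{i\le\tau}(f-g)^2(x_i)\ge\mathrm{kl}\bigl(\mathbb P_f(E),\mathbb P_g(E)\bigr)\ge\mathbb P_f(E)\log\frac1{\mathbb P_g(E)}-\log2.\tag{8}$$

Take a PAC algorithm with $\mathbb E_f\tau<\infty$, and let $\mu$ be its expected query measure under $f$. Fix $z$ and $\varepsilon'>\varepsilon$. The function $g=\max\{f,\ f^*+\varepsilon'-|\cdot-z|\}$ is 1-Lipschitz, and any output with $|\hat x-z|>\varepsilon$ is wrong for it. Apply (8) and let $\varepsilon'\downarrow\varepsilon$:
$$\frac1{2\sigma^2}\int\bigl(h(x)-|x-z|\bigr)_+^2\,\mu(dx)\ge\ell\,\mathbb P_f(|\hat x-z|>\varepsilon)-\log2.$$

Let $\mu'$ be the expectation of the measure with density $K\varepsilon^{-d-2}$ on $B(\hat x,2\varepsilon)\cap\mathcal X$. Its mass is at most $K\varepsilon^{-2}$. By (1), it gives $z$ coverage at least $\mathbb P_f(|\hat x-z|\le\varepsilon)$.

Thus $\mu/(2\sigma^2)+\ell\mu'$ gives every point coverage at least $\ell-\log2$. Its mass is therefore at least $(\ell-\log2)W(h)$. Since $\mu(\mathcal X)=\mathbb E_f\tau$, the theorem follows. ∎

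### A.6 Proofs of Theorem 4.4 and Corollary 4.5

*Step 1: Comparing the bounds.* If $\lambda(f)<1$, choose $t$ with $\lambda_t<1$. Lemmas A.1(a) and A.2(b) give
$$I_\varepsilon/K_f\le W(h)\le KI_\varepsilon,\qquad W_\theta-W(h)\le K_f\theta I_\varepsilon.$$
Theorems 4.2 and 4.3 then yield
$$\mathbb E_f\tau\le2\sigma^2\ell W(h)+K_f\mathcal R_\varepsilon,\qquad T^*\ge2\sigma^2\ell W(h)-K\mathcal R_\varepsilon.$$
They also yield $T^*\ge\ell(I_\varepsilon/K_f-K\varepsilon^{-2})$.

*Step 2: The remainder.* Under Assumption 2.3, summing over the shells $2^js\le\Delta+s<2^{j+1}s$ gives $I_s\le J_s\le KCs^{-2-\alpha}$. The default slack satisfies $\theta^{-d-4}\le K\ell$ and $\theta^{-1}\le2\log(e/s)$. Hence, for $\alpha>0$,
$$\mathcal R_s\le K_{C,\alpha}\,\theta\ell s^{-2-\alpha}.\tag{9}$$
A regular margin also gives $I_\varepsilon\ge V(\varepsilon)(2\varepsilon)^{-d-2}\ge\varepsilon^{-2-\alpha}/K_f$. So $T^*\ge\ell\varepsilon^{-2-\alpha}/K_f$ for small $\varepsilon$, and Theorem 4.4 follows.

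*Step 3: Parts 1 and 2 of the corollary.* We have $I_\varepsilon=(d+2)\int_0^\infty V(t)(t+\varepsilon)^{-d-3}dt$. Substitute $t=\varepsilon u$. Assumption 2.3 supplies a dominating function, so
$$\limsup_{\varepsilon\to0}\varepsilon^{2+\alpha}I_\varepsilon\le C_0(d+2)\int_0^\infty\frac{u^{d-\alpha}\,du}{(1+u)^{d+3}}=C_0\frac{\Gamma(d-\alpha+1)\Gamma(\alpha+2)}{\Gamma(d+2)}.$$
If $V(t)\sim C_0t^{d-\alpha}$, the limit exists and equals the right side.

For small $t$, the set $\mathcal X_t$ is interior. Combine Theorem 4.2, Lemma A.1(b) and (9), noting that $\theta^{-d-2}$ is polylogarithmic in $1/\varepsilon$. Letting $t\downarrow0$ after the limit proves part 1.

Lemma A.2(a) gives $W(h)\ge c_d^{-1}(1-\lambda_t)^{d+2}(I_\varepsilon-t_0^{-d-2})$. With Theorem 4.3, this proves part 2.

*Step 4: Part 3.* Every $f$ satisfies Assumption 2.3 with $\alpha=d$ and $C=1$, so (9) holds uniformly in $f$.

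Take the constant density $c_d^{-1}((1-\theta)\varepsilon)^{-d-2}$ on $[-\varepsilon,1+\varepsilon]^d$, and project it coordinatewise onto $\mathcal X$. Projection does not increase distances to points of $\mathcal X$, and $h\ge\varepsilon$. Therefore
$$W_\theta\le(1+2\varepsilon)^d\,c_d^{-1}\bigl((1-\theta)\varepsilon\bigr)^{-d-2}.\tag{10}$$
For $f\equiv0$, integrating the constraints over $z$ gives $W(h)\ge c_d^{-1}\varepsilon^{-d-2}$. Theorems 4.2 and 4.3 finish the proof. ∎

### A.7 Proof of Theorem 5.1

Validity follows from Lemma 4.1, since $b\le f^*$ except with probability $\gamma$. We will use
$$\int_{\{\Delta>s\}}\Delta^{-d-2}=(d+2)\int_s^\infty\frac{V(t)-V(s)}{t^{d+3}}\,dt\sim\frac{d-\alpha}{2+\alpha}\,Cs^{-2-\alpha}.\tag{11}$$

*Proof of (1).* Lemma A.1(b) and (11), with $t\downarrow0$ after the limit, give $2\sigma^2\ell W_\theta\le(1+o(1))T_s$. Step 2 of A.6 gives $\mathcal R_s=o(T_s)$ and $\theta s^{d+2}I_s=o(V(s))$. Apply Proposition A.3 and Markov's inequality.

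*Proof of (2).* Fix a small $a>0$, and choose $t$ with $\lambda_t\le a$. The point $z$ maximizes the 1-Lipschitz function $g_z=\max\{f,\ f^*-|\cdot-z|\}$. Under $f$, the log-likelihood ratio of $f$ against $g_z$ at time $\tau$ is $\mathcal I_z+\mathcal M_z$, where
$$\mathcal I_z=\frac1{2\sigma^2}\sum_{i\le\tau}\bigl(\Delta(x_i)-|x_i-z|\bigr)_+^2.$$
Here $\exp(u\mathcal M_z-u^2\mathcal I_z)$ is a stopped nonnegative martingale started at 1, for every $u$.

Let $E_z=\{\tau<\infty,\ z\notin A,\ \mathcal I_z\le(1-a)\ell\}$. Split this event according to whether $\mathcal M_z\le a\ell/2$. On the first part, change measure and use validity. On the second, use the martingale with $u=a/4$. This gives
$$\mathbb P_f(E_z)\le e^{-a\ell/2}+e^{-a^2\ell/16}\to0$$
uniformly in $z$.

Put $w=\max\{\Delta,s\}^{-d-2}\mathbf 1\{\Delta<t_0\}$. Note that $\mathcal I_z=0$ when $\Delta(z)=0$. Applying Lemma A.2(a) to each query gives, on $\{\tau<\infty\}$,
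$$\int_{A^c}w\le\frac{\int\mathcal I_zw(z)\,dz}{(1-a)\ell}+\int w\mathbf 1_{E_z}\le\frac{\tau}{\kappa_d\sigma^2\ell(1-a)^{d+3}}+\int w\mathbf 1_{E_z}.$$
The last integral has expectation $o(s^{-2-\alpha})$.

If $\mathrm{Vol}(A)\le V(s)$, then by (11) the left side is at least
$$\int w-s^{-d-2}V(s)=\int_{\{s<\Delta<t_0\}}\Delta^{-d-2}\sim\frac{T_s}{\kappa_d\sigma^2\ell}.$$
Choose $a$ with $(1-a)^{d+3}>1-\xi$, and apply Markov's inequality. ∎

### A.8 Proof of Theorem 6.1

*Step 1: Two simple tests.* At a point $y$, with observations $y_i$ of precision $p\le1$, Wald's one-sided test stops once
$$\frac p2\sum_i\Bigl(\frac14-y_i\Bigr)\ge\log(1/\xi).$$
If $g(y)\ge1/2$, the exponential of the left side is a supermartingale, so the test stops with probability at most $\xi$. If $g(y)\le1/8$, the increments have mean at least $p/16$ and variance $p/4$. Summing Gaussian tails then gives $p\,\mathbb E\nu\le K_\xi$.

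The *net test* runs Wald's test at every point of a $1/2$-net of $[0,R]^d$, and stops when all of them have stopped. It is a unit test at level $\xi$, and $p\,\mathbb E_g\nu\le K_\xi R^d$ whenever $\|g\|_\infty\le1/8$.

For $1\le M\le R$, the *range test* does the same for both $g$ and $-g$ on an $M/2$-net. If $g$ is 1-Lipschitz and $\|g\|_\infty\ge M$, it stops with probability at most $\xi$. It satisfies $p\,\mathbb E_0\nu\le K_\xi(R/M)^d$.

*Step 2: Properties of $\psi_d$.* The function $\psi_d$ is nonincreasing, and finite by Step 1. Repeating a test a second time with probability $u$ shows that
$$\psi_d\bigl(\delta-u\delta(1-\delta)\bigr)\le(1+u)\,\psi_d(\delta).$$
Hence $\psi_d$ is continuous on $(0,1)$.

For a test of finite cost, apply the first inequality of (8) to $0$ and $(1-|\cdot-z|)_+$, with $E=\{\nu<\infty\}$. The divergence is at least $\ell$. Integrating over $z\in[0,R]^d$ gives $p\,c_d\,\mathbb E_0\nu/2\ge\ell R^d$. Thus $\psi_d(\delta)\ge\kappa_d\ell$.

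*Step 3: Blocks for the lower bound.* Fix a small $\xi$. Choose $M\ge1$ with $K_\xi M^{-d}\le\xi$, and put $M'=M/\xi$ and $\Lambda=M/\xi^2$.

Partition $\mathcal X$ into the maximal dyadic cubes $B$ with $\mathrm{side}(B)\le\Lambda h_B$, where $h_B=\inf_Bh$. Keep the cubes with $h_B\le t_1$, where $t_1$ is small and independent of $\varepsilon$. The parent of a kept cube lies in $\mathcal X_t$ for $t=(1+2D\Lambda)t_1$. Since $\lambda(f)=0$, we may take $t_1$ so small that $\lambda_t\le\xi/(2D\Lambda)$. Then $|h-h_B|\le\xi h_B$ on the parent, and maximality gives $\mathrm{side}(B)\ge\Lambda h_B/3$.

For a kept cube, put $a=(1+2\xi)h_B$ and $a'=a(1+\xi)/(1-\xi)$. With $a'$ as the unit of length, identify $B$ with $[-M',R+M']^d$. Then $\Lambda/4\le R+2M'\le\Lambda$, so $R\ge M$ and
$$a^{-2}R^d\ge(1-K\xi)\int_Bh^{-d-2}.\tag{12}$$

Let $\Pi$ be the coordinatewise projection onto $[0,R]^d$, and let $\chi=(1-\mathrm{dist}(\cdot,[0,R]^d)/M')_+$. For $g$ on $[0,R]^d$, define $f_g=f+a\chi\cdot(g\circ\Pi)$ on $B$, and $f_g=f$ elsewhere.

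Suppose $g$ is 1-Lipschitz and $\|g\|_\infty<M$. The perturbation vanishes on $\partial B$ and has Lipschitz constant at most $a(1+\xi)/a'=1-\xi$. So $f_g$ is 1-Lipschitz. If also $\max g\ge1$, then $\max f_g>f^*+\varepsilon$, and every output outside $B$ is wrong for $f_g$.

*Step 4: The lower bound.* Put $p=a^2/\sigma^2$, which is at most 1 for small $t_1$. A query to $f_g$ in $B$ can be simulated from one query to $g$ at precision $p$: multiply the observation by $a\chi$, add $f$, and add independent $N(0,\sigma^2(1-\chi^2))$ noise. Queries outside $B$ need no query to $g$.

Given a PAC algorithm with $\mathbb E_f\tau<\infty$, form the following test. Run the range test, and then simulate the algorithm on $f_g$. If its output lies in $B$, also run the net test. Then stop. By Step 3, this is a unit test at level $\delta+\xi$.

Let $N_B$ count the algorithm's queries in $B$. Evaluating the cost at $g\equiv0$ gives
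$$\psi_d(\delta+\xi)R^d\le\xi R^d+p\,\mathbb E_fN_B+K_\xi R^d\,\mathbb P_f(\hat x\in B).$$
Divide by $p$ and sum over the kept cubes, using (12), $a\ge\varepsilon$ and $R\le\Lambda$:
$$\mathbb E_f\tau\ge(1-K\xi)\bigl(\psi_d(\delta+\xi)-\xi\bigr)\sigma^2\bigl(I_\varepsilon-t_1^{-d-2}\bigr)-K_\xi\varepsilon^{-2}.$$
Since $\varepsilon^2I_\varepsilon\to\infty$, letting $\varepsilon\to0$ and then $\xi\to0$ gives $\liminf T^*/(\sigma^2I_\varepsilon)\ge\psi_d(\delta)$.

Apply this to $f\equiv0$ and compare with Theorem 4.2 and (10). The result is $\psi_d(\delta)\le\kappa_d\ell+K(\theta\ell+\theta^{-d-3})$. The choice $\theta=\ell^{-1/(d+4)}/2$ gives the stated upper bound on $\psi_d$.

*Step 5: Validity of PCP-Tile.* Items 1 and 2 of Algorithm 2 involve at most $K\varepsilon^{-d}$ estimates and calls to Median Elimination. All of them succeed on an event $G'$ with $\mathbb P(G'^c)\le K\varepsilon$.

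On $G'$, the argument of Step 1 in A.3 shows that a fixed maximizer $x^*$ lies in a cube of $\mathcal C_k$. Also $b\le f(\hat x)+\varepsilon$. Each rescaled $g$ is 1-Lipschitz, because tiles have side at most $Ra_Q$. A query to $g$ at precision $p$ is obtained by averaging $\lceil p\sigma^2/a_Q^2\rceil$ samples and adding Gaussian noise to reach variance $1/p$. The net test is run at precision 1.

If $\hat x$ is wrong, the tile containing $x^*$ has $\max g\ge1$. It therefore stops with probability at most $\delta-2\xi$. Including the copy of PCP, the error probability is at most $\delta-\xi+K\varepsilon$, which is at most $\delta$ for small $\varepsilon$.

*Step 6: Cost of PCP-Tile.* On $G'$, (2) shows that the cubes of $\mathcal C_j$ lie in $\mathcal X_{16r_j}$. Hence $|\mathcal C_j|=O(r_j^{-\alpha})$. Since $r_k\asymp\varepsilon e^{\sqrt n}$ and $\alpha>0$, items 1 and 2 cost
$$O\bigl(n\,r_k^{-2-\alpha}+n^3r_k^{-\alpha}\varepsilon^{-2}\bigr)=o(I_\varepsilon).$$

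On each $Q\in\mathcal C_k$, the function $f$ varies by $O(r_k^{1+c})=o(\varepsilon)$. Therefore, uniformly over cubes and tiles,
$$a_Q=(1+o(1))h\ \text{ on }Q,\qquad a_Q\to0,\qquad \|g\|_\infty\to0.$$
For fixed $N$, Pinsker's inequality shows that the law of the first $N$ steps of the unit test converges in total variation to its law under $g\equiv0$.

Choose $N$ with $K_\xi\,\mathbb P_0(\nu>N)\le\xi$, where $K_\xi$ is the constant of the net test. A tile then costs at most
$$\sigma^2a_Q^{-2}R^d\bigl(\psi_d(\delta-3\xi)+2\xi+o(1)\bigr)$$
samples in expectation. The cube $Q$ has at most $(1+\xi)\mathrm{Vol}(Q)(Ra_Q)^{-d}+K_\xi$ tiles. The additive terms contribute $O(r_k^{-\alpha}\varepsilon^{-2})=o(I_\varepsilon)$ in total.

Off $G'$, we bound the running time by that of the independent copy of PCP. By Theorem 4.2 and (9), this contributes $\mathbb P(G'^c)\cdot O(I_\varepsilon)=o(I_\varepsilon)$. Altogether,
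$$\limsup_{\varepsilon\to0}\frac{\mathbb E_f\tau}{\sigma^2I_\varepsilon}\le\frac{1+\xi}{1-\xi}\bigl(\psi_d(\delta-3\xi)+2\xi\bigr).$$
The right side is independent of $f$ and tends to $\psi_d(\delta)$ as $\xi\to0$. Together with Step 4, this proves the theorem. ∎
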